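# The Elicitation Frontier of Fractional Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss function that sees $m$ independent observations at once can elicit some statistics with far fewer reports than a loss that sees one. We determine this tradeoff, over semialgebraic losses, for the $\alpha$-norm of a distribution on $n$ outcomes when $\alpha=a/b$ is a non-integer rational in lowest terms. The results also cover Rényi entropies and divergences of these orders, and the Hellinger distance. The answer depends on the parity of $b$. For even $b$, no number of observations saves even one of the $n-1$ reports. For odd $b$, the optimal number of reports is $(1+o(1))\,n/\log_b m+O(1)$. The difference is caused by the standard requirement that reports be identifiable. Without it, $\Theta(b^{n/d})$ observations are necessary and sufficient for $d\le n-2$ reports, for either parity.

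## 1. Introduction

Empirical risk minimization fits whichever statistic minimizes the expected loss. When no loss has the desired statistic as its minimizer, one fits $d$ auxiliary statistics and computes the target from them. Casalaina-Martin, Frongillo, Morgan and Waggoner (2017), hereafter CFMW, added a second resource by letting the loss depend on $m$ i.i.d. observations. They called the set of minimal feasible pairs $(d,m)$ the *elicitation frontier*.

Their leading example is the $k$-norm of a distribution on $n$ outcomes, for an integer $k\ge2$. It needs $n-1$ reports with one observation, but only one report with $k$ observations. Their lower bounds on observation complexity concern a single report, and they ask for methods that work when $d\geq2$.

How far does the saving extend, and what does a frontier look like between its endpoints? We answer both questions for the rational exponents between the integers. Let

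$$\Gamma(p)=\sum_{i=1}^n w_i\,p_i^{\alpha},\qquad \alpha=a/b,\tag{1}$$

where $a,b$ are coprime positive integers, $b\ge2$, and the weights $w_i$ are positive. With unit weights, $\Gamma$ is equivalent to the $\alpha$-norm and to the Rényi entropy of order $\alpha$. With $w_i=q_i^{1-\alpha}$, it is equivalent to the Rényi divergence from a fixed positive distribution $q$, and for $\alpha=1/2$ to the Hellinger distance from $q$.

Over semialgebraic losses, we obtain the following frontiers.

| Domain | Identifiability | $b$ even | $b$ odd |
|---|---|---|---|
| Whole simplex | required | $d=n-1$ for every $m$ | $d=(1+o(1))\frac{n}{\log_b m}+O(1)$ |
| Whole simplex | not required | $m=\Theta(b^{n/d})$ | $m=\Theta(b^{n/d})$ |
| Small interior ball | either | $m=\Theta(b^{n/d})$ | $m=\Theta(b^{n/d})$ |

The first row is the setting of CFMW, and its $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$. In the other rows $d\le n-2$, and the constants depend only on $\alpha$. When $\alpha=1/2$ and $d$ divides $n$, the value in the last row is exactly $m=2^{n/d-1}$.

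Identifiability is usually regarded as a mild condition. With one observation, it follows from elicitability for continuous real-valued properties that are nowhere locally constant (Lambert et al., 2008; Steinwart et al., 2014). The table shows that with several observations it can cost as much as possible. The Hellinger distance is elicitable with one report and a polynomial loss, yet a semialgebraic identifiable report needs as many coordinates as the full distribution.

Section 3 gives two estimates on the degrees of algebraic varieties. Section 4 proves the lower bounds, including versions that replace semialgebraicity by continuity or smoothness. Section 5 constructs matching losses.

### 1.1 Related work

For one observation, entropies and norms have maximal elicitation complexity (Frongillo and Kash, 2021). Jia (2026) recently settled the one-observation complexity of central moments. That paper also reduces definable losses to smooth ones by cell decomposition, as we do in Theorem 5. Frongillo et al. (2019) study regression with multi-observation losses. We know of no published bounds on the frontier of a fractional norm for $m\ge2$.

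Several of our ingredients are classical.

- Multiplying a sum of radicals over its conjugates is the usual way to find its equation. Nie et al. (2008) do this for sums of distances.
- Perturbing equations before applying Bézout's theorem is standard in real geometry (Milnor, 1964).
- Minimizing the squared norm of an identification function is the generalized method of moments (Hansen, 1982).
- The valuation argument in Section 4.2 is modelled on Bröcker's use of fans to count the inequalities needed to describe a set (Andradas et al., 1996).
- The non-cancelling radicals in Section 5.2 are in the spirit of Pecker (1990).

## 2. Preliminaries

Let $\Delta$ be the simplex on $n\ge3$ outcomes and $\Delta^\circ$ its interior. Put $N=n-1$, and identify the affine hull of $\Delta$ with $\mathbb R^N$. Throughout, $\Gamma$ is the property (1), considered on a set $\mathcal P\subseteq\Delta$.

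The expectations of functions of $m$ i.i.d. draws from $p$ are exactly the polynomials in $p$ of degree at most $m$. We can therefore state the definitions of CFMW in terms of polynomials.

**Definition 1 (Elicits, identifiable).** Let $\hat\Gamma:\mathcal P\to\mathcal R\subseteq\mathbb R^d$. An *$m$-observation loss* is a function $L(r,p)$ that is a polynomial of degree at most $m$ in $p$ for each $r\in\mathcal R$. It *elicits* $\hat\Gamma$ if $\hat\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$ for every $p\in\mathcal P$. We call $\hat\Gamma$ *$m$-identifiable* if every level set $\hat\Gamma_r=\{p:\hat\Gamma(p)=r\}$ is the common zero set in $\mathcal P$ of $d$ polynomials of degree at most $m$.

**Definition 2 ($(d,m)$-elicitable).** We say $\hat\Gamma$ *refines* $\Gamma$ if $\Gamma=\psi\circ\hat\Gamma$ for some link $\psi$. The property $\Gamma$ is *$(d,m)$-elicitable* if it has an $m$-identifiable refinement with values in $\mathbb R^d$ that is elicited by an $m$-observation loss. It is *freely $(d,m)$-elicitable* if this holds with identifiability omitted.

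Every lower bound needs some regularity assumption. Otherwise, one can encode each $q\in\Delta$ as a single real number and use $\|p-q\|^2$ as both loss and identification function. This makes every property $(1,2)$-elicitable.

CFMW assume smooth reports. Our default assumption is that the loss is *semialgebraic*, meaning that $\mathcal R$ and the graph of $L$ are described by finitely many polynomial inequalities. Such a loss need not be continuous. On a semialgebraic domain, the property it elicits is semialgebraic.

We use basic semialgebraic geometry as in Bochnak et al. (1998). A manifold or map is *Nash* if it is semialgebraic and real analytic. A connected Nash manifold $M$ of dimension $s$ has an irreducible complex Zariski closure of dimension $s$. We write $\deg M$ for the degree of this closure.

### 2.1 Illustrative example

Take $\alpha=1/2$ and unit weights. The partial sum $S=\sqrt{p_1}+\sqrt{p_2}$ is the largest root of

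$$P(t,p)=(t^2-p_1-p_2)^2-4p_1p_2 .$$

Near an interior point, $P$ identifies $S$, and its antiderivative in $t$ elicits $S$. Since $P$ is quadratic in $p$, two observations halve the number of reports.

On the whole simplex, $P$ no longer identifies $S$. The curve $S=t$ is an arc of a parabola that touches the boundary $p_2=0$ and returns to the interior as $\sqrt{p_1}-\sqrt{p_2}=t$. Any polynomial that vanishes on the first arc also vanishes on the second. With cube roots, the corresponding curve $p_2=(t-p_1^{1/3})^3$ crosses the boundary instead. This is the source of the dependence on parity.

## 3. Geometric Fundamentals

We compare two estimates. Varieties inside a level set of $\Gamma$ have degree exponential in their dimension. Varieties cut out stably by low-degree polynomials have degree at most exponential in their codimension.

**Lemma 3.** *Let $M\subseteq\Delta^\circ$ be a connected Nash manifold of dimension $s\ge1$ on which $\Gamma$ is constant. Then $\deg M\ge 2b^s$.*

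*Proof.* Let $\phi(u)=(u_1^b,\dots,u_n^b)$, and let $\tilde M$ be the preimage of $M$ in the positive orthant. It is a connected Nash manifold of dimension $s$. Let $X,\tilde X\subseteq\mathbb C^n$ be the Zariski closures of $M$ and $\tilde M$. The map $\phi$ is finite, so $\phi(\tilde X)=X$. If $\kappa$ is the value of $\Gamma$ on $M$, then on $\tilde X$ we have

$$\sum_i u_i^b=1,\qquad \sum_i w_iu_i^a=\kappa .$$

Let $\zeta$ be a vector of $b$-th roots of unity, acting coordinatewise, and suppose $\zeta\tilde X=\tilde X$. For $u\in\tilde M$ we get $\sum_i\zeta_i^a w_iu_i^a=\sum_i w_iu_i^a$. Every $w_iu_i^a$ is positive, so taking real parts gives $\zeta_i^a=1$ for all $i$. Since $a$ and $b$ are coprime, $\zeta=1$.

Hence $\phi$ is injective on $\tilde X$ outside the proper subvariety $\bigcup_{\zeta\ne1}(\tilde X\cap\zeta\tilde X)$. Moreover, $\phi$ extends to a morphism of projective space given by forms of degree $b$. The projection formula (Fulton, 1998) gives $\deg X=b^s\deg\tilde X$.

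Finally, if $\deg\tilde X=1$, then $\tilde X$ is an affine subspace and contains the segment between two points of $\tilde M$. This is impossible, because $\sum_i u_i^b$ is strictly convex on the positive orthant. ∎

Say that $\Phi:\mathbb R^N\to\mathbb R^c$ *vanishes stably* at $x$ if it maps every neighborhood of $x$ onto a neighborhood of $0$.

**Lemma 4.** *Let $M\subseteq\mathbb R^N$ be a connected Nash manifold of codimension $c\ge1$. If a polynomial map $\Phi:\mathbb R^N\to\mathbb R^c$ of degree at most $D$ vanishes stably at every point of $M$, then $\deg M\le D^c$.*

*Proof.* Put $s=N-c$. The complexification of $\Phi$ is dominant, so its fibers have dimension $s$ outside a proper subvariety of $\mathbb C^c$. Choose real points $y_k\to0$ outside that subvariety, and let $W_k\subseteq\mathbb C^N$ be the fiber over $y_k$. By Bézout's inequality, the degrees of the components of $W_k$ sum to at most $D^c$.

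Let $X$ be the Zariski closure of $M$. Choose a generic linear map $\pi:\mathbb C^N\to\mathbb C^{s+1}$, so that $\pi(X)$ is a hypersurface of degree $\deg X$. Linear maps do not increase degree, and a proper subvariety of degree $e$ lies in a hypersurface of degree at most $e$ (Heintz, 1983). So some nonzero polynomial $f_k$ of degree at most $D^c$ vanishes on $\pi(W_k)$. Normalize the coefficient vectors and pass to a subsequence with limit $f\neq0$.

By stability, each $x\in M$ is a limit of points $x_k\in W_k$. Thus $f\circ\pi$ vanishes on $M$, and hence on $X$. It follows that $\deg X\le\deg f\le D^c$. ∎

## 4. Lower Bounds via Degree and Parity

### 4.1 An exponential bound for every denominator

To apply Lemma 4, we find stable equations for a level set of the report. We do not assume that any Jacobian or Hessian is nonsingular.

**Theorem 5.** *Let $\mathcal P$ have nonempty interior, and let $\hat\Gamma:\mathcal P\to\mathbb R^d$ refine $\Gamma$, where $d\le n-2$.*

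1. *If $\hat\Gamma$ is continuous and $m$-identifiable, then $(2m-1)^d\ge2b^{\,n-1-d}$.*
2. *If $\hat\Gamma$ is elicited by a semialgebraic $m$-observation loss, then $m^d\ge 2b^{\,n-1-d}$.*

*Proof.* Restrict to an open ball $U\subseteq\mathcal P\cap\Delta^\circ$. In each case we find $M$ and $\Phi$ as in Lemma 4, with $M$ inside a level set of $\hat\Gamma$ and of codimension $c\le d$. Necessarily $c\geq1$, since $\Gamma$ is not constant on any open set. The two lemmas then give

$$D^d\ge D^c\ge\deg M\ge 2b^{N-c}\ge2b^{N-d}.$$

*Part 1.* A continuous map from a compact $N$-cube to $\mathbb R^d$ has a fiber of dimension at least $N-d$ (Hurewicz and Wallman, 1941, Theorem VI 7). So some $Z=\hat\Gamma_r\cap U$ has codimension $c\le d$. Summing the squares of its equations gives a polynomial $Q\ge0$ of degree at most $2m$ whose zero set in $U$ is $Z$.

In particular, $Z$ is semialgebraic. Near a suitable point of a top-dimensional stratum, it coincides with a connected Nash graph

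$$M=\{(x',\gamma(x'))\}\subseteq\mathbb R^{N-c}\times\mathbb R^c .$$

Let $\Phi$ be the gradient of $Q$ in the last $c$ variables, so that $D=2m-1$.

For fixed $x'$, the function $z\mapsto Q(x',z)$ has a strict local minimum at $\gamma(x')$. Fix a small closed ball around that minimum. For all sufficiently small $y$, the minimum of $Q(x',z)-y\cdot z$ over the ball is attained in its interior, and there $\Phi=y$. Thus $\Phi$ vanishes stably on $M$.

*Part 2.* Semialgebraic maps on open sets are Nash on dense open subsets. We may therefore shrink $U$ so that $\hat\Gamma$ is Nash of constant rank $c\le d$. Shrinking again, it is a submersion onto a Nash manifold, which we identify with an open set $B\subseteq\mathbb R^c$. The loss restricted to $B$ still elicits $\hat\Gamma$ on $U$. After further shrinking $B$ and $U$, its coefficients are Nash functions of $r\in B$.

For each $x\in U$, the critical set of $L(\cdot,x)$ is semialgebraic. It has finitely many connected components, and $L(\cdot,x)$ is constant on each. The unique minimizer $\hat\Gamma(x)$ is therefore an isolated critical point. Its distance to the other critical points, capped at $1$, is a positive semialgebraic function of $x$. This function is bounded away from zero on some open set. Shrinking $U$ once more, we obtain

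$$\nabla_rL(r,x)=0\iff r=\hat\Gamma(x)\qquad\text{for } x\in U,\ r\in\hat\Gamma(U).\tag{2}$$

Fix $r_0\in\hat\Gamma(U)$. Let $M$ be a component of $\hat\Gamma_{r_0}\cap U$, and put $\Phi=\nabla_rL(r_0,\cdot)$, so that $D=m$. Given $x\in M$, take a continuous local section $\sigma$ of $\hat\Gamma$ with $\sigma(r_0)=x$. On a small sphere $\|v\|=\varepsilon$, consider

$$H_\theta(v)=\nabla_rL\big(r_0+\theta v,\ \sigma(r_0-(1-\theta)v)\big),\qquad 0\le\theta\le1 .$$

By (2), this homotopy never vanishes. A gradient has Brouwer degree $1$ around an isolated critical point that is a local minimum (Amann, 1982). Hence $H_1$ has degree $1$, and so does $H_0(v)=\Phi(\sigma(r_0-v))$. The image of the ball $\|v\|<\varepsilon$ under $H_0$ thus contains a neighborhood of $0$. As $\varepsilon$ was arbitrarily small, $\Phi$ vanishes stably at $x$. ∎

### 4.2 Even denominators

We now show that, on the whole simplex, no reduction in dimension avoids the returning arcs of Section 2.1. The theorem makes no assumption on the loss or the link.

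**Theorem 6.** *Let $b$ be even. Suppose $\hat\Gamma:\Delta\to\mathbb R^d$ refines $\Gamma$ and is $m$-identifiable for some $m$. Then $d\ge n-1$, provided that either*

1. *$\hat\Gamma$ is continuous, and is $C^\infty$ on the relative interior of every face; or*
2. *$\hat\Gamma$ is semialgebraic.*

In the first case we count the arcs along which a level set reaches the boundary. Topology makes this number odd, while identifiability makes it even.

*Proof under condition 1.* Let $\Delta_j^\circ$ be the set of distributions with support exactly $\{1,\dots,j+1\}$. We show by induction that the restriction of $\hat\Gamma$ to $\Delta^\circ_j$ has rank $j$ somewhere. The case $j=0$ is trivial, and $j=N$ gives the theorem. Suppose the claim holds for some $j<N$, but the rank is at most $j$ throughout $\Delta^\circ_{j+1}$.

Use the coordinates $x=(p_1,\dots,p_j)$ and $t=p_{j+2}$. Choose a closed ball $B$ and $\delta>0$ with $B\times[0,\delta]\subseteq\Delta_j^\circ\cup\Delta^\circ_{j+1}$, and a map $G$ consisting of $j$ coordinates of $\hat\Gamma$, such that $G(\cdot,0)$ smoothly embeds $B$. After decreasing $\delta$, Sard's theorem provides an interior point $x_0\in B$ such that $y=G(x_0,0)$ is a regular value of $G$ on $\Delta^\circ_{j+1}$ and $y\notin G(\partial B\times[0,\delta])$.

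Then $C=G^{-1}(y)\cap(B\times(0,\delta))$ is a smooth one-dimensional manifold. Its only possible limit point at $t=0$ is $(x_0,0)$. Along $C$, the rank assumption gives $\ker D\hat\Gamma=\ker DG$, so $\hat\Gamma$ is constant on each component of $C$. Let $r=\hat\Gamma(x_0,0)$ and $Z=\hat\Gamma_r\cap(B\times(0,\delta))$. The set $Z$ is a union of components of $C$.

*The count is odd.* For almost every $t_0\in(0,\delta)$, the point $y$ is a regular value of $G(\cdot,t_0)$. By homotopy invariance of the mod $2$ degree, $C$ then has an odd number of points at height $t_0$. These are the boundary points of the manifold $C\cap\{t\le t_0\}$.

A compact component of this manifold contributes zero or two boundary points. A noncompact component accumulates at $(x_0,0)$, and so lies in $Z$ by continuity. Hence $Z$ has an odd number of points at height $t_0$.

*The count is even.* By identifiability, $Z$ is semialgebraic, and it has dimension at most one. For small $t$, it is therefore a finite disjoint union of graphs $x=\xi(t)$ of convergent Puiseux series tending to $x_0$. Write $\xi(t)=\eta(t^{1/k})$, with $\eta$ real analytic at $0$ and $k$ minimal.

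The property $\Gamma$ is constant along $(\eta(\tau),\tau^k)$ for small $\tau>0$. Every term of (1) other than $w_{j+2}\tau^{k\alpha}$ extends analytically across $\tau=0$. So $k\alpha$ is an integer, and $k$ is even.

The polynomial equations of $\hat\Gamma_r$ continue to hold along this curve for $\tau<0$, where we still have $\tau^k>0$. Thus $x=\eta(-t^{1/k})$ is also one of the graphs. It differs from $\xi$ by minimality of $k$. The graphs therefore come in pairs, a contradiction. ∎

A semialgebraic report need not be continuous at the boundary. In that case we work at an interior point infinitesimally close to a vertex. A change in the ordering of a field then plays the role of $\tau\mapsto-\tau$.

*Proof under condition 2.* Restrict to $\Delta^\circ$ and suppose $d<N$. The link $\psi$ is semialgebraic on the image of $\hat\Gamma$. For each $r$ in this image, some polynomial $Q_r$ of degree at most $2m$ has zero set $\hat\Gamma_r$ in $\Delta^\circ$. This is a semialgebraic condition on $r$ and the coefficients. By definable choice (van den Dries, 1998, Chapter 6), we may take $r\mapsto Q_r$ to be semialgebraic. By the Tarski–Seidenberg principle, these maps and the relations among them extend to every real closed field containing $\mathbb R$.

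*A point near a vertex.* Order the rational function field $E=\mathbb R(p_1,\dots,p_N)$ so that $p_1$ is a positive infinitesimal and $0<p_{i+1}<p_i^k$ for all $i<N$ and $k\geq1$. Let $R$ be its real closure, and put $p_n=1-\sum_{i\le N}p_i$. Let $v$ be the natural valuation of $R$, whose valuation ring consists of the elements bounded by a real number. The group $v(E^\times)$ is free on $v(p_1),\dots,v(p_N)$.

In $R$, put $u_i=p_i^{1/b}>0$ and $r=\hat\Gamma(p)$. Let $\theta$ be the tuple consisting of $r$, $\psi(r)$ and the coefficients of $Q_r$. Define

$$K_0=\mathbb R(\theta),\qquad K=K_0(u_1,\dots,u_n).$$

The field $K$ is a finite extension of $E$, so $v(K^\times)\cong\mathbb Z^N$. The entries of $\theta$ are algebraic over $\mathbb R(r)$, so $K_0$ has transcendence degree at most $d$. Elements with rationally independent valuations are algebraically independent over $\mathbb R$. Hence $v(K_0^\times)$ has rank at most $d<N$. There is therefore a nontrivial homomorphism $\chi:v(K^\times)\to\{\pm1\}$ that is trivial on $v(K_0^\times)$.

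*A second ordering.* For $z\in K^\times$, declare

$$z>'0\iff\chi(v(z))\,z>0 .$$

This is a field ordering, by the Baer–Krull construction. To check closure under addition, note that if two summands have different valuations, the dominant one determines the sign. If they have equal valuations and are both $>'0$, they have the same original sign and cannot cancel.

The two orderings differ on $K$, since $\chi$ is nontrivial. They agree on $K_0$. They also agree on $E$, because $v(p_i)=b\,v(u_i)$ and $b$ is even.

Let $R'$ be the real closure of $(K,>')$. The tuple $\theta$ satisfies the same polynomial sign conditions over $\mathbb R$ in both fields. So in $R'$ it still consists of a report $r$, its link value, and the coefficients of $Q_r$. The point $p$ lies in the open simplex over $R'$ and satisfies $Q_r(p)=0$. Thus $\hat\Gamma(p)=r$ holds in $R'$ too. With absolute values taken in $R'$, we get

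$$\sum_i w_i|u_i|^a=\psi(r)=\sum_iw_iu_i^a ,$$

where the second equality is an identity in $K$. Since $a$ is odd, every $u_i>'0$.

*The contradiction.* Both $R$ and $R'$ are real closures of the ordered field $E$. So there is an order isomorphism $\iota:R\to R'$ fixing $E$, and it commutes with semialgebraic maps defined over $\mathbb R$. We have just shown that $\theta$ and $u$ are the values at $p$ of the same such maps in both fields. Hence $\iota$ is the identity on $K$, and the two orderings agree on $K$. This contradicts the choice of $\chi$. ∎

## 5. Losses and Elicitation Frontiers

Both constructions split the outcomes into blocks. For a block of size $k$, relabel its outcomes $1,\dots,k$, and put

$$u_i=p_i^{1/b},\qquad S(u)=\sum_{i=1}^k w_iu_i^a .$$

Products and sums over $\zeta$ range over all $b^k$ vectors of $b$-th roots of unity. A polynomial in $u$ of degree $e$ that is invariant under all the substitutions $u\mapsto\zeta u$ is a polynomial in $p$ of degree at most $e/b$. The invariant polynomials below have real coefficients, because complex conjugation permutes the vectors $\zeta$.

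### 5.1 Eliciting a largest root

**Lemma 7.** *Let $P(t,p)$ be a real polynomial that is monic in $t$. Suppose that for each $p\in\mathcal P$, it has a real root $\lambda(p)\ge0$, and every complex root has real part at most $\lambda(p)$. Then, on the report space $[0,\infty)$, the property $\lambda$ is elicited by*

$$L(t,p)=t\,P(t,p)^2-\int_0^tP(z,p)^2\,dz .$$

*Proof.* For $0\le t<\lambda$, we have

$$L(t,p)-L(\lambda,p)=tP(t,p)^2+\int_t^\lambda P(z,p)^2\,dz>0 .$$

For $t>\lambda$, the function $P^2$ is the product of $|t-z|^2$ over the roots $z$. Each factor is positive with positive derivative. Hence $\partial_tL=t\,\partial_t(P^2)>0$. ∎

**Theorem 8.** *Let $1\le d\le n$ and $e=ab^{\lceil n/d\rceil-1}$. Then $\Gamma$ is freely $(d,2e)$-elicitable on $\Delta$. It is $(d,e)$-elicitable on every sufficiently small ball around any point of $\Delta^\circ$. In both cases the loss is a polynomial in $(r,p)$.*

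*Proof.* Use $d$ blocks of size at most $\lceil n/d\rceil$, and report $S$ for each block. The link adds the reports, and the loss adds the losses of the blocks. For one block, let

$$P(t,p)=\prod_\zeta\big(t-S(\zeta u)\big).$$

This has degree at most $e$ in $p$, and all its roots have modulus at most $S(u)$. Lemma 7 gives the first claim.

At an interior point $p^0$, every root with $\zeta\ne1$ has real part strictly less than $S(u)$. So $S(u)$ is simple and is the largest real root, which gives $\partial_tP>0$ there. Choose an interval $I$ and a ball $U$ around $p^0$ such that $\partial_tP>0$ on $I\times U$ and $S$ maps $U$ into $I$. With report space $I$, the polynomial $P$ identifies $S$ on $U$, and $\int_0^tP(z,p)\,dz$ elicits it. ∎

### 5.2 Odd denominators

When $b$ is odd, each positive $u_i$ is its own only real conjugate. A conjugate $S(\zeta u)$ can nevertheless be real, because imaginary parts can cancel. We prevent this by reporting a sum whose terms decay geometrically:

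$$T(u)=\sum_{i=1}^k b^{-i}u_1u_2\cdots u_i .$$

In this subsection, define

$$P(t,p)=\prod_\zeta\big(t-T(\zeta u)\big),\qquad A(t,p)=\sum_\zeta S(\zeta u)\prod_{\zeta'\ne\zeta}\big(t-T(\zeta'u)\big),$$

and write $P'=\partial_tP$. The degrees of $P$ and $P'$ in $p$ are at most $kb^{k-1}$. The degree of $A$ in $p$ is at most $kb^{k-1}+a$.

**Lemma 9.** *Let $b$ be odd and $p_1,\dots,p_k\in(0,1]$. Then $T(u)$ is the only real root of $P(\cdot,p)$, and it is simple. Moreover, $S(u)=A(T(u),p)/P'(T(u),p)$.*

*Proof.* Let $\zeta\ne1$, let $i$ be the first index with $\zeta_i\ne1$, and put $\rho=b^{-i}u_1\cdots u_i>0$. The first $i-1$ terms of $T(\zeta u)$ are real. Since $b$ is odd, the imaginary part of the $i$-th term has absolute value at least $\rho\sin(\pi/b)\ge2\rho/b$. The later terms have total modulus less than $\rho/(b-1)\le 2\rho/b$. So $T(\zeta u)$ is not real, which proves the first assertion.

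At $t=T(u)$, only the summand of $A$ with $\zeta=1$ survives. It equals $S(u)P'(T(u),p)$. ∎

Given the values of $T$, the sum of $S$ over several blocks is thus a rational function of $p$. One further report can record it.

**Theorem 10.** *Let $b$ be odd, and let $g,h$ be positive integers. Then $\Gamma$ is $(d,m)$-elicitable on $\Delta$ by a semialgebraic loss, where*

$$d=\Big\lceil\frac ng\Big\rceil+2\Big\lceil\frac n{gh}\Big\rceil,\qquad m=2\big(ghb^{g-1}+a\big).$$

*The report is real analytic on $\Delta^\circ$, and the link is linear.*

*Proof.* Split the outcomes into groups of size $gh$, with the last group possibly smaller. For a group $C$, let $J=\{i\in C:p_i>0\}$. By a fixed rule, split $J$ into at most $\lceil|C|/g\rceil\le h$ blocks of size at most $g$. The group reports the following.

- The number $\pi+\sum_{i\in J}2^i$, where $\pi=\prod_{i\in J}p_i\in(0,1]$. This number determines both $J$ and $\pi$.
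- The value $t_j$ of $T$ on each block, padded with zeros to $\lceil|C|/g\rceil$ coordinates.
- The partial sum $f=\sum_{i\in C}w_ip_i^\alpha$.

There are $d$ coordinates in total, and the link adds the partial sums.

Fix an attainable report $r$. For each group, impose the equations

$$p_i=0\quad(i\in C\setminus J),\qquad\prod_{i\in J}p_i=\pi,\tag{3}$$

$$P_j(t_j,p)=0\quad\text{for each block } j,\tag{4}$$

$$f\prod_jP_j'(t_j,p)=\sum_jA_j(t_j,p)\prod_{l\ne j}P_l'(t_l,p).\tag{5}$$

Equations (3) hold exactly when $J$ and $\pi$ are correct for $p$. Given this, Lemma 9 shows that (4) holds exactly when every $t_j$ is correct. Each $P_j'(t_j,p)$ is then nonzero, and (5) holds exactly when $f$ is correct.

All these equations have degree at most $ghb^{g-1}+a$. Let $Q_r(p)$ be the sum of their squared residuals over all groups. It has degree at most $m$, is semialgebraic in $r$, and vanishes exactly when $r$ is the report of $p$. Being nonnegative, it serves as both the loss and the identification function. ∎

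### 5.3 The frontiers

We now combine the bounds. Losses are semialgebraic throughout this subsection.

**Corollary 11.** *Let $1\le d\le n-2$. The least $m$ for which $\Gamma$ is freely $(d,m)$-elicitable on $\Delta$ satisfies*

$$b^{\,n/d-2}\le m\le2a\,b^{\,n/d}.$$

*The same bounds hold, with or without identifiability, on sufficiently small balls around any interior point. On such balls, if $\alpha=1/2$ and $d$ divides $n$, the least $m$ is exactly $2^{n/d-1}$.*

*Proof.* Combine Theorem 5(2) with Theorem 8. For $b=2$, the lower bound reads $m^d\ge2^{n-d}$. ∎

**Corollary 12.** *Let $d(m)$ be the least $d$ for which $\Gamma$ is $(d,m)$-elicitable on $\Delta$. If $b$ is even, then $d(m)=n-1$ for every $m$, so the frontier is the single point $(n-1,1)$. If $b$ is odd, then*

$$\frac{n-1}{1+\log_bm}\le d(m)\le(1+o(1))\frac n{\log_bm}+3$$

*as $m\to\infty$, uniformly in $n$. Moreover, for odd $b$ we have $d(m)\le3$ once $m\ge2(nb^{n-1}+a)$.*

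*Proof.* Squared loss elicits $(p_1,\dots,p_{n-1})$ with one observation, and this report is identifiable. The even case therefore follows from Theorem 6(2).

For odd $b$, the lower bound is trivial if $d(m)=n-1$, and otherwise follows from Theorem 5(2) by taking logarithms. For the upper bound, apply Theorem 10 with $h=g$, where $g$ is the largest integer satisfying $2(g^2b^{g-1}+a)\le m$. Then $g=\log_bm-O(\log\log m)$ and $d(m)\le n/g+2n/g^2+3$. For the last claim, take $g=n$ and $h=1$. ∎

The reports in Theorems 8 and 10 are analytic on $\Delta^\circ$, and the links are linear. By Theorem 5(1), two of these results therefore also hold in the $C^\infty$ model of CFMW, with arbitrary losses. One is the order $\Theta(b^{n/d})$ on small balls. The other is the asymptotic formula for odd $b$, on $\Delta^\circ$.

## 6. Conclusion and Future Work

For fractional norms, observations buy at most a logarithmic factor in the number of reports. On the whole simplex, an identifiable semialgebraic scheme can obtain that factor exactly when the denominator is odd.

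We do not know whether Theorem 6 holds for reports that are merely continuous. The report in Theorem 10 jumps between faces of the simplex, and we have not determined the cost of making it continuous there. Finally, our arguments use the nontrivial conjugates of $p_i^{1/b}$, so they do not address integer exponents.
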